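# FINITE INFERENCE OF UNAMBIGUOUS GRAMMARS FROM TREE SHAPES, AND OF UNAMBIGUOUS L SYSTEMS WITH BOUNDEDLY MANY LENGTHS PER LEVEL

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Many generating devices present their language as a sequence of finite sets. One would like to recover the whole sequence from an initial part of it. Horváth, Kinber, Salomaa and Yu [10, Section 7] gave this problem the following form. An oracle lists, for $i=0,1,2,\dots$, the set $F_i(G)$ of words having a derivation tree of height $i$ in an unknown context-free grammar $G$. Only the nonterminal nodes count towards the height. Some bound, for instance on the number of nonterminals, is known. One has to stop after finitely many sets and name a grammar with the same sequence.

The problem is solved in [10] for certain grammars with one nonterminal and one nonterminating production. For the general case it is proposed there to form a finite list of candidates and to delete those contradicting the data. The difficulty is to know when to stop, and this is an equivalence problem. We shall see that no stopping rule exists if ambiguous grammars are admitted. We therefore count every word with its number of derivations, which changes nothing for an unambiguous device. The problem then becomes solvable in two wide settings.

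In the first setting the words of height $i$ are sorted by the *shape* of the nonterminal part of the tree. The shape shows neither the names of the nonterminals nor the places where terminals are attached. We prove that it is decidable whether two arbitrary context-free grammars yield, for every shape, the same words with the same multiplicities. It follows that every unambiguous context-free grammar can be inferred from finitely many of these sorted sets, given only a bound on the number of nonterminals.

In the second setting no shapes are supplied, and the devices are L systems with nonterminals and tables. We assume that the words on any one level have at most $k$ different lengths. The number of words on a level is not restricted. We prove that, with multiplicities, a computable number of levels determines all the others. This number does not depend on the terminal words in the productions.

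These results do not settle the problem of [10] for nonlinear unambiguous context-free grammars when only heights are given. Nor do they settle language equivalence of unambiguous grammars, for which see [1] and [14].

The closest classical result to the first theorem is the decidability of structural equivalence [16], [17]. There the two trees of a word must also agree on the position of every terminal, and the same information is used in learning from structural data [19]. Without it a letter may be attached at arbitrarily distant nodes in the two trees. The second theorem contains the decidability of HDT0L sequence equivalence [5], [18], [9], where each level is a single word. The finite-valued transducers of [6] allow a bounded number of words.

Several ideas are borrowed. Harju and Karhumäki [8] used a division ring to decide an equivalence problem. The search for a finitely generated inductive invariant follows [21] and [3], and Weyl algebras are used for another zeroness problem in [2]. The encoding of words by position-indexed commuting variables is the letterplace embedding [11], see also [22]. What makes the proofs work here is the choice of two finiteness theorems. One concerns bimodules over the division ring of the Weyl algebra, and the other concerns difference polynomials with several commuting shifts.

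Section 2 contains the definitions. Section 3 prepares the algebra for the first decidability result, which is proved in Section 4. Section 5 deals with L systems, and Section 6 records some extensions. The inference algorithms are given in the last section.

**2. Definitions.** Our terminology is that of [20]. The empty word is $\lambda$. The ring of polynomials with rational coefficients in the noncommuting letters of $\Sigma$ is denoted by $\mathbb Q\langle\Sigma\rangle$. A finite set of words is identified with the sum of its elements. A word *occurs* in a polynomial if its coefficient is nonzero. A polynomial is *homogeneous of degree* $l$ if all words occurring in it have length $l$.

A *shape* is a finite ordered rooted tree without labels. We write $[\tau_1,\dots,\tau_m]$, $m\ge0$, for the shape whose root has the subtrees $\tau_1,\dots,\tau_m$. The one-node shape has height 0. The shape of a derivation tree is obtained by keeping only the nonterminal nodes and erasing their labels.

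Let $G$ be a context-free grammar with terminal alphabet $\Sigma$ and start symbol $S$. For a nonterminal $A$, let $A(\tau)$ be the sum of the yields of all derivation trees with root $A$ and shape $\tau$. Thus

$$A([\tau_1,\dots,\tau_m])=\sum w_0B_1(\tau_1)w_1\cdots B_m(\tau_m)w_m, \tag{1}$$

where the sum runs over the productions $A\to w_0B_1w_1\cdots B_mw_m$ with exactly $m$ occurrences of nonterminals on the right. Put $F_\tau(G)=S(\tau)$. Two grammars are *shape equivalent* if $F_\tau(G)=F_\tau(G')$ for all $\tau$. For unambiguous grammars this means that the languages are equal and the two trees of every word have the same shape.

For instance, consider

$$G:\quad S\to aSbb\mid A,\qquad A\to aaAb\mid cSdSe\mid\lambda,$$
$$G':\quad S\to aaSb\mid A,\qquad A\to aAbb\mid cSdSe\mid\lambda.$$

Both grammars produce the pair $a^{i+2j}$, $b^{2i+j}$ along a chain of $i+j+2$ nodes. They are unambiguous and shape equivalent, but not structurally equivalent.

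We write L systems in the following form. A *tabled grammar* $G$ has a set $V$ of nonterminals, a terminal alphabet $\Sigma$ and an axiom $\omega\in V^+$. For every $t$ in a finite set $T$ it has a finite table $P_t$ of context-free productions. It also has a finite *final table* of productions $A\to w$, $w\in\Sigma^*$.

Let $\varphi_t$ be the endomorphism of $\mathbb Q\langle V\cup\Sigma\rangle$ that fixes the terminals and sends each nonterminal to the sum of its right sides in $P_t$. Define $\psi$ in the same way from the final table. For a *control word* $u=t_1\cdots t_m$ put

$$\varphi_u=\varphi_{t_m}\circ\cdots\circ\varphi_{t_1},\qquad A(u)=\psi\varphi_u(A),\qquad F_u(G)=\psi\varphi_u(\omega).$$

The polynomials $F_u(G)$ are the *levels* of $G$. The words occurring in the polynomials $\varphi_v(\omega)$ are its *sentential forms*. Observe that

$$F_{vu}(G)\ \text{ results from }\ \varphi_v(\omega)\ \text{ by substituting } A(u)\text{ for every }A. \tag{2}$$

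We call $G$ *unambiguous* if all coefficients of all levels are 0 or 1. Two tabled grammars with the same $T$ are *level equivalent* if $F_u(G)=F_u(G')$ for all $u$. An ET0L system is brought into this form by treating all its letters as nonterminals and letting the final table output the terminal ones. HDT0L systems have exactly one production for each nonterminal in each table.

We say that $G$ has *spread at most* $k$ if, for every $u$, the words occurring in $F_u(G)$ have at most $k$ different lengths. For instance, the table $A\to aAB\mid bBA$, $B\to A$, with axiom $A$ and final table $A\to c$, $B\to c$, is unambiguous and has spread 1. The number of words on its levels grows doubly exponentially.

The *size* of $G$ is $|V|+|T|+|\omega|$ plus the number of occurrences of nonterminals, on both sides, in the tables $P_t$. Neither the terminal words nor the final table contribute to the size.

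**3. A division ring containing all words.** Let $W$ be the Weyl algebra over $\mathbb Q$, generated by $x$ and $\partial$ with the relation $\partial x-x\partial=1$. The monomials $x^i\partial^j$ form a basis of $W$. We use two standard facts [15, Chapters 1 and 2].

(i) $W$ is a left and right Noetherian domain. Hence it has a division ring of fractions $D$. Any finitely many elements of $D$ can be written as $w_iq^{-1}$ with $w_i\in W$ and a common nonzero $q\in W$.

(ii) The ring $D\otimes_{\mathbb Q}W^{\mathrm{op}}$ is left Noetherian. Indeed, it is a ring of differential operators over the polynomial ring $D[x]$, and Hilbert's basis theorem holds for both extensions.

Common multiples in $W$ can be found by exhaustive search. Hence arithmetic in $D$ is effective. By passing to a common denominator we can also compute all $\mathbb Q$-linear relations among given elements of $D$. Consequently, equality is decidable in every tensor power $D\otimes_{\mathbb Q}\cdots\otimes_{\mathbb Q}D$.

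Makar-Limanov [13] discovered that $D$ contains a free algebra. We include a proof, which is the usual argument for the independence of iterated integrals, compare [7]. Let $\Sigma=\{a_1,\dots,a_p\}$.

**Lemma 1.** *The algebra morphism $\iota:\mathbb Q\langle\Sigma\rangle\to D$ with $\iota(a_j)=\partial^{-1}(x-j)^{-1}$ is injective.*

*Proof.* Consider the subring $R=\mathbb Q(x)[\partial]$ of $D$ and the left $R$-module $D/R$. For a word $w$, let $J_w$ be the class of $\iota(w)\partial^{-1}$ in $D/R$. Degrees in $\partial$ add under multiplication in $R$, so $\partial^{-1}\notin R$. Thus

$$J_\lambda\ne0,\qquad \partial J_\lambda=0,\qquad \partial J_{a_jw}=(x-j)^{-1}J_w .$$

It suffices to show that the $J_w$ are linearly independent over $\mathbb Q(x)$.

Suppose they are not. Order the words by length and then lexicographically. Choose a nontrivial relation $\sum c_wJ_w=0$ whose greatest word $v$ is as small as possible, and normalize it so that $c_v=1$. Clearly $v\neq\lambda$. Multiplication by $\partial$ gives

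$$\sum_w\Big(\frac{dc_w}{dx}+\sum_j\frac{c_{a_jw}}{x-j}\Big)J_w=0 .$$

Only words smaller than $v$ can have a nonzero coefficient here. By the choice of $v$, all coefficients vanish. For $|w|=|v|$ this says that $c_w$ is a constant. Write $v=a_iu$. Then

$$\frac{dc_u}{dx}=-\sum_j\frac{c_{a_ju}}{x-j}.$$

The right side has residue $-1$ at $x=i$, whereas the derivative of a rational function has only zero residues. This is a contradiction. ∎

We identify $\mathbb Q\langle\Sigma\rangle$ with its image in $D$.

For a finite set $V$ of symbols, let $M$ be the direct sum of copies of $D\otimes_{\mathbb Q}D$ indexed by $V$. We write its elements as finite sums of terms $cAd$ with $c,d\in D$ and $A\in V$. They can be multiplied by elements of $D$ on both sides, so $M$ is a $D$-bimodule.

**Lemma 2.** *Every sub-bimodule $N$ of $M$ is finitely generated.*

*Proof.* Let $M_0$ consist of the sums of terms $cAd$ with $d\in W$. This is a free left module of finite rank over $D\otimes_{\mathbb Q}W^{\mathrm{op}}$. By (ii), its submodule $N\cap M_0$ has a finite generating set $E$. If $z\in N$, then by (i) there is a nonzero $q\in W$ with $zq\in N\cap M_0$. Hence $z=(zq)q^{-1}$ belongs to the $D$-bimodule generated by $E$. ∎

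**4. Basic decidability.** Consider two context-free grammars $G$ and $G'$ over $\Sigma$, with start symbols $S$ and $S'$ and with disjoint sets of nonterminals. Let $V$ be the union of these sets, and let $M$ be as above. Every shape $\tau$ defines a bimodule morphism

$$\varepsilon_\tau:M\to D,\qquad \varepsilon_\tau(cAd)=c\,A(\tau)\,d .$$

Let $I$ be the intersection of the kernels of all $\varepsilon_\tau$. By Lemma 1, the grammars are shape equivalent if and only if $S-S'\in I$. We shall show that membership in $I$ always has a finite proof.

Put $M^{(0)}=D$ and $M^{(m)}=M\otimes_D\cdots\otimes_DM$, with $m$ factors. We write tensor products by juxtaposition. The elements of $M^{(m)}$ are then sums of terms $c_0B_1c_1\cdots B_mc_m$. Thus $M^{(m)}$ is a finite direct sum of $(m+1)$-fold tensor powers of $D$ over $\mathbb Q$, and equality in it is decidable.

Let $\delta_m:M\to M^{(m)}$ be the bimodule morphism sending $A$ to the sum of those right sides for $A$ which contain exactly $m$ occurrences of nonterminals. Only finitely many $\delta_m$ are nonzero. For shapes $\tau_1,\dots,\tau_m$ define

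$$\pi_{\tau_1,\dots,\tau_m}:M^{(m)}\to D,\qquad z_1\cdots z_m\mapsto\varepsilon_{\tau_1}(z_1)\cdots\varepsilon_{\tau_m}(z_m).$$

For $m=0$ this is the identity of $D$. Equation (1) now reads

$$\varepsilon_{[\tau_1,\dots,\tau_m]}=\pi_{\tau_1,\dots,\tau_m}\circ\delta_m. \tag{3}$$

For a sub-bimodule $N$ of $M$ put

$$N^{[m]}=\sum_{i=1}^m M^{(i-1)}\,N\,M^{(m-i)}\subseteq M^{(m)},$$

so that $N^{[0]}=0$. Call $N$ *inductive* if $\delta_m(N)\subseteq N^{[m]}$ for all $m\ge0$.

**Lemma 3.** *Every inductive sub-bimodule is contained in $I$, and $I$ itself is inductive.*

*Proof.* Let $N$ be inductive and let $\tau=[\tau_1,\dots,\tau_m]$. If all $\varepsilon_{\tau_i}$ vanish on $N$, then $\pi_{\tau_1,\dots,\tau_m}$ vanishes on $N^{[m]}$. By (3), $\varepsilon_\tau$ vanishes on $N$. Induction on $\tau$ gives the first assertion.

Now let $e\in I$. By (3), every map $\pi_{\tau_1,\dots,\tau_m}$ annihilates $\delta_m(e)$. Put $\bar M=M/I$. By right exactness of the tensor product, $M^{(m)}/I^{[m]}$ is the tensor power $\bar M^{(m)}$. It is therefore enough to prove that an element $z\in\bar M^{(m)}$ annihilated by all the maps $\pi_{\tau_1,\dots,\tau_m}$ is zero.

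This is clear for $m=0$. Let $m\geq1$. Since $D$ is a division ring, we can write

$$z=\sum_j z_jy_j,\qquad z_j\in\bar M^{(m-1)},\quad y_j\in\bar M,$$

with the $y_j$ left linearly independent over $D$. Fix $\tau_1,\dots,\tau_{m-1}$ and put $c_j=\pi_{\tau_1,\dots,\tau_{m-1}}(z_j)$. For every shape $\tau_m$,

$$\varepsilon_{\tau_m}\Big(\sum_jc_jy_j\Big)=\pi_{\tau_1,\dots,\tau_m}(z)=0 .$$

By the definition of $I$, we get $\sum c_jy_j=0$ in $\bar M$. Hence every $c_j$ is zero. As $\tau_1,\dots,\tau_{m-1}$ were arbitrary, induction on $m$ gives $z_j=0$ for all $j$. ∎

Call a finite set $E\subseteq M$ a *certificate* if it contains $S-S'$ and satisfies the following condition. For all $e\in E$ and all $m$, the element $\delta_m(e)$ is a finite sum of terms

$$z\,e'z'\qquad(e'\in E,\quad z\in M^{(i-1)},\quad z'\in M^{(m-i)},\quad 1\le i\le m).$$

For $m=0$ the sum is empty.

The condition says precisely that $E$ generates an inductive sub-bimodule. If a certificate exists, then $S-S'\in I$ by Lemma 3. Conversely, let $S-S'\in I$. By Lemma 2, $I$ has a finite generating set, which we may assume to contain $S-S'$. By Lemma 3, this set is a certificate.

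We can enumerate all finite sets $E$ together with proposed sums for the finitely many relevant $m$, and check the resulting equations. In parallel, we compare $F_\tau(G)$ with $F_\tau(G')$ for one shape after another. Exactly one of the two searches succeeds. This proves the following result.

**Theorem 1.** *Shape equivalence of context-free grammars, multiplicities being counted, is decidable. In particular, given two unambiguous context-free grammars, one can decide whether they yield the same set of words for every shape.*

A linear grammar has only one shape of each height, so for linear grammars Theorem 1 concerns the sets $F_i$ of [10], counted with multiplicities. Moreover, every linear grammar can be brought into a form where all productions are of the types

$$A\to aB,\qquad A\to Ba,\qquad A\to\lambda. \tag{4}$$

One removes useless symbols and chain rules, and splits long productions by means of new nonterminals. This preserves unambiguity. In the form (4) the height of a tree equals the length of its yield. Thus language equivalence of unambiguous linear grammars is a special case of Theorem 1.

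**5. Decidability for L systems of bounded spread.** The proof of Lemma 3 uses the fact that the subtrees of a shape vary independently. In an L system all branches follow the same control word, and the equations are no longer linear in each unknown. We therefore need another finiteness theorem.

Let $\mathcal R$ be the commutative polynomial ring over $\mathbb Q$ in the variables $f_{j,\mu}$, where $1\le j\le r$ and $\mu\in\mathbb N^r$. Let $\sigma_i$ be the endomorphism of $\mathcal R$ that increases the $i$th component of every index $\mu$ by one. A *transform* of $z$ is an element $\sigma_1^{n_1}\cdots\sigma_r^{n_r}(z)$ with all $n_i\ge 0$. An ideal is *perfect* if it is closed under all $\sigma_i$ and contains $z$ whenever it contains a nonempty product of transforms of $z$, repetitions allowed. We use the following theorem of Cohn [4], see also [12, Section 2.5].

**Basis theorem.** *Every ascending chain of perfect ideals of $\mathcal R$ is ultimately constant.*

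The least perfect ideal containing a given finite set is obtained by finitary closure rules, each application of which can be checked. Hence its elements can be effectively enumerated. We shall not need to decide membership.

Let $y_1,\dots,y_r$ be noncommuting variables. The algebra $\mathbb Q\langle y_1,\dots,y_r\rangle$ acts on $\mathcal R$ by the linear operators

$$y_j\cdot z=f_{j,0}\,\sigma_j(z).$$

For a polynomial $p$ in the $y_j$, put $\hat p=p\cdot1\in\mathcal R$. A *homogeneous assignment* is an algebra morphism $h:\mathbb Q\langle y_1,\dots,y_r\rangle\to\mathbb Q\langle\Sigma\rangle$ such that every $h(y_j)$ is homogeneous, possibly zero. The degrees are arbitrary. The operator $\sigma_j$ will stand for the shift by the unknown degree of $h(y_j)$.

**Lemma 4.** *Assume that $\hat p$ lies in the least perfect ideal containing $\hat p_1,\dots,\hat p_m$. Then every homogeneous assignment $h$ with $h(p_1)=\dots=h(p_m)=0$ satisfies $h(p)=0$.*

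*Proof.* Let $C$ be the commutative polynomial ring over $\mathbb Q$ in the variables $\xi_{a,i}$, where $a\in\Sigma$ and $i\ge0$. Let $\sigma$ be its injective endomorphism $\xi_{a,i}\mapsto\xi_{a,i+1}$. Let $\mathbb Q\langle\Sigma\rangle$ act on $C$ by $a\cdot z=\xi_{a,0}\,\sigma(z)$. For letters $b_0,\dots,b_{l-1}$ we have

$$b_0\cdots b_{l-1}\cdot z=\xi_{b_0,0}\cdots\xi_{b_{l-1},l-1}\,\sigma^l(z).$$

Distinct words give distinct monomials, so $q\cdot1=0$ only if $q=0$. Furthermore, $q\cdot z=(q\cdot1)\,\sigma^l(z)$ whenever $q$ is homogeneous of degree $l$.

Let $h(y_j)$ be homogeneous of degree $l_j$. Define an algebra morphism $\theta:\mathcal R\to C$ by

$$\theta(f_{j,\mu})=\sigma^{\mu_1l_1+\dots+\mu_rl_r}\big(h(y_j)\cdot1\big).$$

Then $\theta\sigma_j=\sigma^{l_j}\theta$, and hence $\theta(y_j\cdot z)=h(y_j)\cdot\theta(z)$. It follows that $\theta(\hat g)=h(g)\cdot1$ for every polynomial $g$ in the $y_j$. Therefore $\theta(\hat g)=0$ if and only if $h(g)=0$.

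Since $C$ is a domain and $\sigma$ is injective, the kernel of $\theta$ is a perfect ideal. It contains all $\hat p_i$ and, consequently, also $\hat p$. ∎

We also need a simple bound on the length of derivations.

**Lemma 5.** *Let a tabled grammar have $n$ nonterminals, and let the nonterminal $A$ appear in a sentential form $\alpha$. Then, for some $v$ with $|v|<n2^n$, there is a word occurring in $\varphi_v(\omega)$ that contains $A$ and contains only nonterminals of $\alpha$.*

*Proof.* Consider the graph whose vertices are the pairs $(Q,B)$ with $B\in Q\subseteq V$. Draw an edge from $(Q,B)$ to $(Q',B')$ if a single table $P_t$ contains, for every element of $Q$, a production whose right side has all its nonterminals in $Q'$, and the production for $B$ can be chosen to contain $B'$.

A derivation of $\alpha$ gives a path: at each step record the set of nonterminals present and the ancestor of a fixed occurrence of $A$. A shortest path with the same end points has fewer than $n2^n$ edges. Apply to $\omega$ the productions witnessing its edges. At a vertex $(Q,B)$ the current word contains $B$ and has all its nonterminals in $Q$. The last word is as required. ∎

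**Theorem 2.** *There is a computable function $N(s,k)$ with the following property. Let $G$ and $G'$ be tabled grammars of size at most $s$ with the same set $T$, and let $G$ have spread at most $k$. If $F_u(G)=F_u(G')$ for all $u$ with $|u|\le N(s,k)$, then $G$ and $G'$ are level equivalent. Hence level equivalence, multiplicities being counted, is decidable whenever a bound on the spread of one of the two grammars is given.*

*Proof.* We may assume that the two sets of nonterminals are disjoint. Primes refer to $G'$.

In every production $A\to w_0B_1w_1\cdots B_mw_m$ of the tables $P_t$ and $P'_t$, replace each terminal word $w_i$, empty or not, by a new variable of its own. Treat these variables as terminals. For a control word $v$, compute $\varphi_v(\omega)-\varphi'_v(\omega')$ with the modified tables. Then replace every nonterminal $A$ by a sum $y_{A,1}+\dots+y_{A,k}$ of $k$ further variables. Call the result $p_v$, and let $y_1,\dots,y_r$ be a list of all the variables introduced.

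Let $\mathcal J_i$ be the least perfect ideal containing all $\hat p_v$ with $|v|\le i$. By the basis theorem there is an $N\ge s2^s$ such that

$$\hat p_v\in\mathcal J_N\quad\text{whenever } |v|=N+1. \tag{5}$$

Such an $N$ is found by enumerating the ideals $\mathcal J_i$ in parallel. The computation uses only the axioms and the modified tables. Up to renaming, there are finitely many possibilities for these when the sizes are at most $s$. Let $N(s,k)$ be the greatest of the numbers $N$ so found.

Assume now that the levels of $G$ and $G'$ agree for control words of length at most $N$. Consider a longer control word $vu$, where $|v|=N+1$, and assume inductively that the levels agree for all shorter control words.

Call a nonterminal $B$ *alive* if $B(u)\ne0$. Call $A$ *active* if it appears in a sentential form, of its own grammar, in which all nonterminals are alive. We claim that for an active $A$ the words occurring in $A(u)$ have at most $k$ different lengths.

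By Lemma 5, such a sentential form $\alpha_1A\alpha_2$ is reached by a control word $v'$ with $|v'|\le N$. Since $v'u$ is shorter than $vu$, the level $v'u$ of either grammar equals $F_{v'u}(G)$. So it has at most $k$ lengths. Substitute $B(u)$ for every $B$ in $\alpha_1$ and $\alpha_2$, and choose words $z_1$ and $z_2$ occurring in the two nonzero results. All coefficients are nonnegative. Hence, by (2), the word $z_1wz_2$ occurs in the level $v'u$ whenever $w$ occurs in $A(u)$. The claim follows.

We can now define a homogeneous assignment $h$. A variable that replaced a terminal word is sent back to that word. If $A$ is active, the variables $y_{A,j}$ are sent to the nonzero homogeneous components of $A(u)$, padded with zeros. If $A$ is not active, they are all sent to zero.

On a sentential form this substitution has the same effect as $A\mapsto A(u)$. Indeed, if all nonterminals of the form are alive, then they are all active. Otherwise one of them is not alive, hence not active, and both substitutions give zero. By (2), therefore,

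$$h(p_{v'})=F_{v'u}(G)-F_{v'u}(G')\quad\text{for every control word } v'.$$

The right side vanishes for $|v'|\le N$ by the inductive hypothesis. By (5) and Lemma 4 it vanishes for $v'=v$. This completes the induction. ∎

**6. Further extensions.** Four additions to Theorems 1 and 2 require no new ideas.

(i) The productions may carry weights, a derivation being counted with the product of its weights. In Theorem 1 arbitrary rational weights are put into the maps $\delta_m$. In Theorem 2 positive rational weights are put into the value assigned to the variable for $w_0$. Thus both theorems apply to stochastic devices with rational probabilities.

(ii) In Theorem 1 each production may carry a label from a finite set, the labels being kept in the shape. One then uses a separate map $\delta_m$ for each label. This decides the equivalence of top-down tree-to-string transducers with rational weights that read one input node per step and process every subtree exactly once, from left to right.

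(iii) In the definition of spread, length may be replaced by any morphism $\|\cdot\|:\Sigma^*\to(\mathbb N,+)$ that vanishes on at most one letter. In Lemma 4, define homogeneity by $\|\cdot\|$ and let $a\cdot z=\xi_{a,0}\,\sigma^{\|a\|}(z)$. The monomial $w\cdot1$ still determines $w$. Its indices give the order of the letters of positive length, and its exponents give the runs of the exceptional letter. The rest of the proof uses only additivity of length. In this sense every tabled grammar over one letter has spread 1.

(iv) For a given $k$, it is decidable whether $G$ has spread at most $k$. For a polynomial $q=\sum q_ww$ with nonnegative coefficients, put $m_j(q)=\sum q_w|w|^j$. The matrix $(m_{i+j}(q))_{0\le i,j\le k}$ is a positive combination of the matrices $(l^{i+j})$, one for each length $l$ present in $q$. By Vandermonde's determinant, it is singular exactly when there are at most $k$ lengths. Also

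$$m_j(qq')=\sum_i\binom ji m_i(q)\,m_{j-i}(q').$$

So the numbers $m_j(A(tu))$, $j\le2k$, are fixed polynomials in the numbers $m_j(B(u))$, $j\le 2k$. The determinant belonging to $F_u(G)$ is thus computed by a polynomial automaton over $\mathbb Q$. Whether such an automaton always outputs zero is decidable [3].

**7. Inference from finite sets.** We now return to the oracle. For a context-free grammar $G$, let *stage* $i$ be the finite list of all pairs $(\tau,F_\tau(G))$ such that $\tau$ has height $i$ and $F_\tau(G)\neq0$. If $G$ is unambiguous, this is just the set $F_i(G)$ with a shape attached to each word.

**Theorem 3.** *There is an algorithm that, given $n$ and the successive stages of an unknown context-free grammar $G$ with at most $n$ nonterminals, halts after finitely many stages and outputs a grammar shape equivalent to $G$. If $G$ is unambiguous, the output is an unambiguous grammar for $L(G)$ with the same sets $F_i$.*

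*Proof.* Useless productions do not affect the stages, so we may assume that $G$ has none. The left side of any production can then be reached from $S$ by a path of at most $n-1$ edges. Every nonterminal in use has a derivation tree of height at most $n-1$. Hence every production appears in a derivation tree with root $S$ and height less than $2n$.

The first $2n$ stages therefore reveal the terminal letters in use. Their words bound the number of terminals on a right side, and their shapes bound the number of nonterminals. This gives a finite list of candidates, which contains $G$ up to renaming.

By Theorem 1 we divide the candidates into shape equivalence classes. We then go through the stages, delete every candidate that contradicts one, and stop when a single class remains. The class of $G$ is never deleted, and every other class is deleted at some stage. The last assertion holds because shape equivalence preserves the number of trees of each word at each height. ∎

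**Theorem 4.** *There is an algorithm that, given $\Sigma$, $T$, $s$, $k$ and the levels of an unknown tabled grammar $G$ of size at most $s$ and spread at most $k$, outputs a tabled grammar level equivalent to $G$. It reads only the levels $F_u(G)$ with $|u|\le N(s,k)$. The levels are given with multiplicities, and so as plain sets if $G$ is unambiguous.*

*Proof.* Enumerate the tabled grammars of size at most $s$ until one is found that agrees with these levels. The search ends, because $G$ is such a grammar. The grammar found is level equivalent to $G$ by Theorem 2, which makes no assumption on its spread. ∎

Neither theorem remains true if ambiguous grammars are presented by plain sets. Consider the finite class of grammars over two letters with at most $n$ nonterminals and with productions of the form (4). Here $F_i(G)$ consists of the words of length $i$ in $L(G)$, and shapes give no further information. These are also tabled grammars of spread 1, with the productions $A\to\lambda$ as the final table.

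Suppose that some algorithm, given $n$ and the sets $F_i(G)$, always halted with a grammar for $L(G)$. Given $G$ and $G'$ in the class, run it on the sets of $G$ and note the last index $j$ that it reads. If $F_i(G')=F_i(G)$ for all $i\le j$, the run on $G'$ is the same, and so $L(G')=L(G)$. Otherwise the languages differ. We could thus decide the equivalence of linear grammars, which is known to be impossible. In particular, the rule suggested at the end of [10], to stop at the first step that deletes no candidate, fails for some of these classes.

One question remains open. Is Theorem 2 true without the bound on the spread? A context-free grammar can be viewed as a tabled grammar whose only table contains all productions and whose final table contains the terminating ones. Its $i$th level then counts the trees of height at most $i$. An affirmative answer would therefore allow every unambiguous grammar of bounded size to be inferred from the heights alone.

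**References**

[1] Balaji, N., L. Clemente, K. Nosan, M. Shirmohammadi, and J. Worrell: Multiplicity problems on algebraic series and context-free grammars. – Proc. LICS 2023; arXiv:2304.14145.

[2] Barloy, C., and L. Clemente: Bidimensional linear recursive sequences and universality of unambiguous register automata. – Proc. STACS 2021; arXiv:2101.01033.

[3] Benedikt, M., T. Duff, A. Sharad, and J. Worrell: Polynomial automata: zeroness and applications. – Proc. LICS 2017.

[4] Cohn, R. M.: A difference-differential basis theorem. – Canad. J. Math. 22, 1970, 1224–1237.

[5] Culik II, K., and J. Karhumäki: A new proof for the D0L sequence equivalence problem and its implications. – The Book of L, Springer, 1986.

[6] Culik II, K., and J. Karhumäki: The equivalence of finite valued transducers (on HDT0L languages) is decidable. – Theoret. Comput. Sci. 47, 1986, 71–84.

[7] Deneufchâtel, M., G. H. E. Duchamp, V. Hoang Ngoc Minh, and A. I. Solomon: Independence of hyperlogarithms over function fields via algebraic combinatorics. – Proc. CAI 2011, Lecture Notes in Comput. Sci. 6742.

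[8] Harju, T., and J. Karhumäki: The equivalence problem of multitape finite automata. – Theoret. Comput. Sci. 78, 1991, 347–355.

[9] Honkala, J.: A short solution for the HDT0L sequence equivalence problem. – Theoret. Comput. Sci. 244, 2000, 267–270.

[10] Horváth, S., E. Kinber, A. Salomaa, and S. Yu: Decision problems resulting from grammatical inference. – Ann. Acad. Sci. Fenn. Ser. A I Math. 12, 1987, 287–298.

[11] La Scala, R., and V. Levandovskyy: Skew polynomial rings, Gröbner bases and the letterplace embedding of the free associative algebra. – J. Symbolic Comput. 48, 2013, 110–131.

[12] Levin, A.: Difference Algebra. – Springer, 2008.

[13] Makar-Limanov, L.: The skew field of fractions of the Weyl algebra contains a free noncommutative subalgebra. – Comm. Algebra 11, 1983, 2003–2006.

[14] Makarov, V.: Why the equivalence problem for unambiguous grammars has not been solved back in 1966? – arXiv:2212.03786.

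[15] McConnell, J. C., and J. C. Robson: Noncommutative Noetherian Rings. – Wiley, 1987.

[16] McNaughton, R.: Parenthesis grammars. – J. ACM 14, 1967, 490–500.

[17] Paull, M. C., and S. H. Unger: Structural equivalence of context-free grammars. – J. Comput. System Sci. 2, 1968, 427–463.

[18] Ruohonen, K.: Equivalence problems for regular sets of word morphisms. – The Book of L, Springer, 1986.

[19] Sakakibara, Y.: Learning context-free grammars from structural data in polynomial time. – Theoret. Comput. Sci. 76, 1990, 223–242.

[20] Salomaa, A.: Formal Languages. – Academic Press, 1973.

[21] Seidl, H., S. Maneth, and G. Kemper: Equivalence of deterministic top-down tree-to-string transducers is decidable. – J. ACM 65, 2018; arXiv:1503.09163.

[22] Worrell, J.: Revisiting the equivalence problem for finite multitape automata. – Proc. ICALP 2013; arXiv:1303.6704.
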